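\documentclass[journal, onecolumn, draftclsnofoot, 11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{prop}{Proposition}
\newcommand{\Age}{\mathit{Age}}
\newcommand{\age}{\mathit{age}}
\newcommand{\Wait}{\mathit{Wait}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{Online Minimum Age TDMA Scheduling:\\ A Square-Root Law for In-Order Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ senders that share a reliable Time Division Multiple Access (TDMA) channel and must deliver their unit-size updates in order, without skipping any. The Min-Age problem of He \textit{et al.} and Kuo optimizes one snapshot of the buffer. We treat the underlying online problem: each sender generates updates at arbitrary distinct integer times, and the cost is the unweighted sum of the receivers' ages, accumulated over time from zero initial ages. The online channel may be $1+\eps$ times as fast as the offline one, where $0\le\eps\le1$. We prove that the optimal deterministic competitive ratio is $\Theta(\min\{\sqrt n,1/\eps\})$. In particular, it is $\Theta(\sqrt n)$ at equal speeds, and any fixed amount of extra speed makes it independent of $n$. Randomization can improve the ratio by at most a polylogarithmic factor. In contrast, scheduling the buffer batch by batch has ratio $\Omega(n)$, even if every batch is scheduled optimally and the channel is twice as fast.
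\end{abstract}

\section{Introduction}
A database replica or a controller that is fed with incremental updates has to apply all of them, in the order of their generation. Its freshness is measured by its \emph{age}, the time elapsed since the generation of the last update that it received~\cite{KYG,survey}. When many such receivers share one channel, a scheduler decides which of them fall behind during an overload, and for how long.

He \textit{et al.}~\cite{He} formulated this decision as a combinatorial optimization problem, in which the messages currently in the buffer are ordered so as to minimize the overall age. Kuo~\cite{Kuo} named the TDMA case the Min-Age problem, proved it NP-hard, and obtained a randomized 2.733-approximation by interleaving two schedules. In this framework, messages that arrive during the delivery of a batch wait for the next batch. The guarantee concerns a single batch, whereas the purpose of the scheduler is to keep the receivers fresh while messages keep arriving. We therefore ask how close an online scheduler can come to the best schedule for the \emph{whole} arrival sequence.

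Known guarantees for age concern other settings. Those in~\cite{KM,SVmulti} assume stochastic arrivals. For arbitrary arrivals, Saurav and Vaze~\cite{SV} gave a 4-competitive policy for one sender that may skip updates. Banerjee \textit{et al.}~\cite{BBS} let an adversary control the channel, with a fresh update always available, and proved bounds of $\Omega(n)$ and $O(n^2)$. Bateni \textit{et al.}~\cite{BGHK} obtained a constant ratio for staleness in data warehouses, provided that the processors are sufficiently fast relative to the data rates. To our knowledge, the competitive ratio for in-order delivery under arbitrary overloads has not been determined before.

The closest job scheduling problem is that of minimizing the sum of squared flow times, which corresponds to senders that generate one burst each. For that objective, Bansal and Pruhs~\cite{BP} proved a lower bound that is polynomial in the number of jobs, and an upper bound of $O(1/\eps^2)$ with $(1+\eps)$-speed augmentation~\cite{KP}. Kuo~\cite{KuoL2} obtained the ratio $O(N^{2/3})$ for $N$ jobs at equal speeds, given an estimate of $N$, by balancing shortest-remaining-time-first against oldest-first service. These results do not apply here. A queue can be refilled while it waits, so it has no fixed size, and the number of messages is not bounded in terms of $n$.

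Let the online channel have speed $1+\eps$ with $0\le\eps\le1$, and put
\[
c=\min\{\sqrt n,\,1/\eps\},\qquad\text{with } c=\sqrt n \text{ if } \eps=0 .
\]
Our results are for the model of Section~\ref{sec:def}: a reliable channel, unit-size messages, in-order delivery, and unweighted ages that start at zero and are not reset when a queue empties.

\noindent\textbf{Proposition~\ref{prop:batch}:} Every batch algorithm has competitive ratio $\Omega(n)$, however it orders its batches.

\noindent\textbf{Theorem~\ref{thrm:upper}:} There is a deterministic $O(c)$-competitive algorithm. Its main rule is to serve the shorter half of the nonempty queues.

\noindent\textbf{Theorem~\ref{thrm:det}:} Every deterministic algorithm has competitive ratio $\Omega(c)$.

\noindent\textbf{Theorem~\ref{thrm:rand}:} Every randomized algorithm has competitive ratio $\Omega(c/\log^2(2c))$ against an oblivious adversary.

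Several ingredients have precedents. Interleaving schedules and measuring age as an area follow~\cite{Kuo}, and the balance between short and old jobs appears in~\cite{KuoL2}. Sharing a server among a fraction of the jobs is the idea of the LAPS algorithm~\cite{EP}, which selects them by release time. Emulating a fluid schedule is standard in fair queueing~\cite{PG}. Our lower bounds end with a stream of small requests, as in~\cite{BP}, and the deterministic one adapts the paging adversary that requests the page just evicted~\cite{ST}. The main new tool is Lemma~\ref{lemma:pot}, which bounds the algorithm's lag outside a few queues in terms of the offline waiting times.

\section{Problem Definition}\label{sec:def}
We call the following problem the Online Min-Age problem. The notation follows~\cite{Kuo} where possible.

\textbf{Inputs:}
There are $n$ sender-receiver pairs $(s_i,r_i)$. Sender $s_i$ generates a finite or infinite sequence of messages $M_i^1,M_i^2,\ldots$. Receiver $r_i$ holds an initial message $M_i^0$ at time $0$. The birthday $b(M)$ of a message is its generation time. Birthdays are integers with $0=b(M_i^0)<b(M_i^1)<b(M_i^2)<\cdots$, and are otherwise arbitrary.

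\textbf{Output and constraints:}
A channel of speed $\sigma$ has slots $[j/\sigma,(j+1)/\sigma)$ for $j=0,1,\ldots$. A schedule $S$ sends at most one message in each slot, and that message must be born by the start of the slot. It is received at the end of the slot, at time $S(M)$. We put $S(M)=\infty$ if $M$ is never sent. Delivery is \emph{in order}: $M_i^j$ may be sent only after $M_i^{j-1}$ has been received. An online algorithm knows $n$ and learns of each message at its birthday.

\textbf{Age:}
Let $\age(S,i,t)=t-b(M)$, where $M$ is the latest message received by $r_i$ by time $t$. This is the usual definition~\cite{KYG}. The batch formulation sets the age to zero after a receiver's last message. We do not, so every receiver is \emph{special} in the terminology of~\cite[Section VII]{Kuo}.

\textbf{Objective function:}
For a horizon $T>0$, let
\[
\Age_T(S)=\sum_{i=1}^n\int_0^T \age(S,i,t)\,dt ,
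\]
and let $\OPT_T$ be its minimum over all schedules of speed one. The online algorithm has speed $\sigma=1+\eps\in[1,2]$. It is \emph{$\rho$-competitive} if its schedule satisfies $\Age_T(S)\le\rho\cdot\OPT_T$ for every input and every $T$. For a randomized algorithm, the input is fixed in advance and the left side is replaced by its expectation. The empty input shows that $\rho\ge1$.

\begin{ex}
Let $n=2$ and $\sigma=1$. Suppose that $s_1$ generates messages at times $1$ and $2$, and $s_2$ at time $1$. Let $M_1^1,M_2^1,M_1^2$ be received at times $2,3,4$. The age of $r_1$ is $t$ on $[0,2)$ and $t-1$ on $[2,4)$. The age of $r_2$ is $t$ on $[0,3)$ and $t-1$ on $[3,4)$. Hence $\Age_4(S)=6+7=13$.
\end{ex}

\section{A Corresponding Fluid Problem and Problem Transformation}
\subsection{The Fluid Problem}
In a \emph{fluid schedule} $F$, each message is one unit of work, which joins the queue of its sender at its birthday. The queues may be served simultaneously, at a total rate of at most $\sigma$. The service of a queue goes to its oldest unfinished message. We regard $M$ as received at its finishing time $F(M)$, which defines $\Age_T(F)$.

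For a schedule $S$ of either kind, the \emph{waiting time} $h(S,i,t)$ is $t-b(M)$, where $M$ is the oldest message of $s_i$ that is born but not received by time $t$. It is zero if there is no such message. The objective of the fluid problem is
\[
\Wait_T(S)=\sum_{i=1}^n\int_0^T h(S,i,t)\,dt .
\]

\subsection{Transformation from Fluid Schedules to TDMA Schedules}
\begin{lemma}\label{lemma:wait}
Every schedule $S$ of either kind satisfies
\[
\Wait_T(S)\le \Age_T(S)\le 2\Wait_T(S)+2\OPT_T .
\]
\end{lemma}
\begin{proof}
The first inequality holds because $h(S,i,t)\le\age(S,i,t)$. For the second, let $A_0\le\OPT_T$ be the overall age on $[0,T]$ if every message were received at its birthday. The pairs $(i,t)$ for which queue $i$ is empty contribute at most $A_0$ to $\Age_T(S)$.

Otherwise, let $M_i^j$ be the oldest message in the queue, and let $g=b(M_i^j)-b(M_i^{j-1})$ and $h=t-b(M_i^j)$. The age is $h+g\le 2h+\max\{g-h,0\}$. The last term integrates to at most $g^2/2$ over the time when $M_i^j$ is the oldest message. This equals the contribution of $r_i$ to $A_0$ between $b(M_i^{j-1})$ and $b(M_i^j)\le T$. Summing gives $\Age_T(S)\le2\Wait_T(S)+2A_0$.
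\end{proof}

The \emph{emulation} of $F$ is the following TDMA schedule of the same speed. At the start of each slot, it considers the messages that $F$ has finished and that have not yet been sent. It sends one with the smallest $F(M)$, and idles if there is none. The emulation delivers in order, and it is online if $F$ is.

\begin{lemma}\label{lemma:emul}
The emulation $S$ of $F$ satisfies $\Age_T(S)\le2\Wait_T(F)+6\OPT_T$.
\end{lemma}
\begin{proof}
Suppose that $M$ is sent in slot $j$. Let $j_0<j$ be the last idle slot before it, which exists because slot $0$ is idle. The $j-j_0$ messages sent in slots $j_0+1,\ldots,j$ all finish in $F$ during $(j_0/\sigma,F(M)]$. At most $n$ of them were partly served by time $j_0/\sigma$. Hence $j-j_0\le\sigma F(M)-j_0+n$, and $S(M)=(j+1)/\sigma\le F(M)+2n$.

It follows that $\age(S,i,t)\le\age(F,i,t-2n)+2n$ for $t\ge2n$. Also, no age exceeds $t$. Thus
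\[
\Age_T(S)\le\Age_T(F)+\int_0^T n\min\{t,2n\}\,dt .
\]
At speed one, receptions occur at distinct integer times, each at least one unit after the birthday. A receiver with no reception has age $t$. The sum of the ages at time $t$ is therefore at least $\sum_{j=1}^n\min\{j,t\}\ge\frac n4\min\{t,2n\}$. So the integral is at most $4\OPT_T$, and Lemma~\ref{lemma:wait} applied to $F$ completes the proof.
\end{proof}

\section{Algorithms for the Online Min-Age Problem}
\subsection{Batch Algorithms}
A \emph{batch algorithm} takes all messages in the buffer and sends them in consecutive slots, in some feasible order. It then repeats this step, starting at the first slot at which the buffer is nonempty. Repeatedly solving the Min-Age problem, exactly or approximately, gives a batch algorithm. So does always sending an oldest message. The following result is proved in the appendix.

\begin{prop}\label{prop:batch}
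For every $\eps\in[0,1]$, every batch algorithm has competitive ratio $\Omega(n)$.
\end{prop}

\subsection{Interleaving Three Rules}
All non-idling fluid schedules of the same speed have the same total backlog. They differ only in where they keep it. A backlog held in one queue affects one receiver, but it grows old. A backlog of $x$ messages spread over $n$ senders, each generating at rate $1/n$, creates a total age of about $nx$. We would like the backlog to be both concentrated and recent. However, work that is removed from an old, long queue may reappear in many other queues, and it may then be impossible to concentrate it again.

Algorithm~\ref{algo} combines three rules. Rule R3 keeps the backlog concentrated. Rule R2 renews it, but slowly. Rule R1 ensures that each unit of backlog delays its queue by at most $2n$. An \emph{event} is an integer time or a finishing time in the fluid schedule. The \emph{length} of a queue is its remaining work. There are $O(n)$ events per unit of time, since at most $n$ messages are partly served at any moment.

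\begin{algorithm}[ht]
\caption{An Algorithm for the Online Min-Age Problem}\label{algo}
Simulate the following fluid schedule $F$, and transmit its emulation.\\
\ForEach{\textup{event}}{
Remove the finished messages and add the new ones.\\
Let $k$ be the number of nonempty queues. If $k=0$, idle until the next event. Otherwise use the following rates until the next event, breaking ties by index.\\
\textbf{R1:} Give rate $1/(2n)$ to every nonempty queue.\\
\textbf{R2:} Give an additional rate $\delta=1/(2\sqrt n)$ to one queue that contains an oldest unfinished message.\\
\textbf{R3:} Divide the remaining rate $\sigma-k/(2n)-\delta\ge0$ equally among the $\lceil k/2\rceil$ shortest nonempty queues.
}
\end{algorithm}

The queues selected by R3 are called \emph{short}. The other $\lfloor k/2\rfloor$ nonempty queues are called \emph{long}.

\begin{ex}[Algorithm~\ref{algo}]
Let $n=4$ and $\sigma=1$. Suppose that the queue lengths are $5,3,1,0$ and that the oldest message is in the first queue. Rules R1 and R2 use $3/8$ and $1/4$ of the channel, and R3 gives $3/16$ to each of the second and third queues. The rates are $3/8,\,5/16,\,5/16,\,0$.
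\end{ex}

\begin{thrm}\label{thrm:upper}
For all $n\ge1$ and $\eps\in[0,1]$, Algorithm~\ref{algo} with speed $1+\eps$ is $226c$-competitive, where $c=\min\{\sqrt n,1/\eps\}$.
\end{thrm}

The rest of this section proves the theorem. Throughout, $F$ is the fluid schedule of Algorithm~\ref{algo}, and $S^*$ is a schedule of speed one that attains $\OPT_T$.

\subsection{A Geometric Interpretation of the Waiting Time}
Call a message \emph{due at time $t$} if $S^*(M)\le t$. Define
\[
y_i(t)=\max_M\ \min\{t-b(M),\,F(M)-t\},
\]
where $M$ ranges over the messages of $s_i$ that are due at $t$ and have $F(M)>t$. Put $y_i(t)=0$ if there is none. Thus $y_i(t)$ is large only if some due message has already waited long in $F$ and will also continue to wait long.

\begin{lemma}\label{lemma:geo}
$\displaystyle \Wait_T(F)\le2\Wait_T(S^*)+2\int_0^T\sum_{i=1}^n y_i(t)\,dt$.
\end{lemma}
\begin{proof}
Consider the points $(u,v)$ with $0\le u<v\le T$ for which some message $M$ of $s_i$ has $b(M)\le u$ and $F(M)>v$. Their area is $\int_0^Th(F,i,v)\,dv$. Substitute $u=t-w$ and $v=t+w$, so that $du\,dv=2\,dt\,dw$. If $M$ is not due at $t$, then $w\le h(S^*,i,t)$. If it is due, then $w\le y_i(t)$. The area is therefore at most $2\int_0^T\bigl(h(S^*,i,t)+y_i(t)\bigr)dt$. Sum over $i$.
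\end{proof}

\subsection{Concentration of the Backlog}
Fix a time $t$ at which some queue of $F$ is nonempty. From now on, ``due'' means due at this $t$. Put
\[
h_i^*=h(S^*,i,t),\qquad X=\sum_i h_i^*,\qquad H=\max_i h_i^*\le X .
\]
Every message born before $t-H$ is due.

For $u\le t$, let $k(u)$ be the number of nonempty queues of $F$, and let $z_i(u)$ be the due work remaining in queue $i$ at time $u$. Functions of $u$ are right-continuous, and $u^-$ denotes a left limit. For $u<t$, let
\[
\mathcal O(u)=\{i: u\ge t-h_i^*\},\qquad\text{so that}\qquad\int_0^t|\mathcal O(u)|\,du=X .
\]
If $i\notin\mathcal O(u)$, then every message of $s_i$ born by time $u$ is due. In that case $z_i(u)$ is the full length of queue $i$.

Let $a(u)$ be the number of due messages born after $u$, and let $R(u)=t-u-a(u)$. Schedule $S^*$ sends all due messages born at or after $u$ within $[u,t]$, so there are at most $t-u$ of them. Hence $R(u)\ge R(u^-)\ge0$. Also, $R(t)=0$.

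Let $\tau_0$ be the earliest time such that $k(u)\ge1$ throughout $[\tau_0,t]$, and let $\tau_1=\max\{\tau_0,t-H\}$. For $\tau\in\{\tau_0,\tau_1\}$, schedule $F$ processes only due work during $[\tau_0,\tau)$, at rate $\sigma\ge1$. The queues are empty just before $\tau_0$. Therefore $\sum_iz_i(\tau)+a(\tau)\le(t-\tau_0)-(\tau-\tau_0)$, that is,
\begin{equation}\label{eq:start}
\sum_i z_i(\tau)\le R(\tau)\qquad\text{for }\tau\in\{\tau_0,\tau_1\}.
\end{equation}

For a non-negative vector $z$, let $\tail_j(z)=\min_{|B|\le j}\sum_{i\notin B}z_i$ be the sum of all but its $j$ largest entries.

\begin{lemma}\label{lemma:tail}
If $z$ has at most $2j+1$ nonzero entries and $j'\ge j$, then
$(2j'+1)\tail_{j'}(z)\le(2j+1)\tail_j(z)$.
\end{lemma}
\begin{proof}
By induction, it suffices to take $j'=j+1$. At most $j+1$ nonzero entries contribute to $\tail_j(z)$, so removing the largest gives $\tail_{j+1}(z)\le\frac j{j+1}\tail_j(z)$. Finally, $(2j+3)j\le(2j+1)(j+1)$.
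\end{proof}

Let $m(u)=\min_{v\in[u,t]}k(v)$. This is a nondecreasing step function of $u$. The next lemma is the core of the analysis.

\begin{lemma}\label{lemma:pot}
Let $K\ge0$ be an integer and let $\tau\in\{\tau_0,\tau_1\}$. Define
\[
j(u)=\min\{K,\lfloor m(u)/2\rfloor\},\qquad \omega(u)=2j(u)+1,\qquad \lambda=\delta+\frac K{2n}.
\]
Then
\[
(2K+1)\tail_K(z(t))+(\eps-\lambda)\int_\tau^t\omega(u)\,du\le7X .
\]
\end{lemma}
\begin{proof}
For $u\in[\tau,t]$, consider the potential
\[
\Phi(u)=\omega(u)\bigl(\tail_{j(u)}(z(u))-R(u)\bigr).
\]
By Eq.~\eqref{eq:start}, $\Phi(\tau)\le0$. We also have $\Phi(t)\ge(2K+1)\tail_K(z(t))$. This is an equality if $j(t)=K$. Otherwise $k(t)=m(t)\le2j(t)+1$, and Lemma~\ref{lemma:tail} applies. It remains to bound the changes of $\Phi$.

\emph{At an event $u\in(\tau,t]$.} First change $j$ and $\omega$, keeping $z(u^-)$ and $R(u^-)$ fixed. Suppose that $j$ increases. Then $j(u^-)<K$ and $m(u^-)<m(u)$. Since $m(u^-)=\min\{k(u^-),m(u)\}$, we get
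\[
k(u^-)=m(u^-)\le2j(u^-)+1 .
\]
By Lemma~\ref{lemma:tail} and $R(u^-)\ge0$, the potential does not increase. Next add the messages born at $u$. Each due message raises $R$ by one and the tail by at most one. Other messages change neither. Hence $\Phi(u)\le\Phi(u^-)$.

\emph{Between events.} Consider one of the intervals into which the events divide $[\tau,t]$. The rates and $k,j,\omega$ are constant on it. So is $\mathcal O$, because each $t-h_i^*$ is an integer or equals $t$. Sort the nonempty queues by nonincreasing $z_i$ at the start of the interval, placing long queues first among ties. Let $B$ consist of the first $j$ of them.

We claim that $B\cup\mathcal O$ contains at most $|\mathcal O|$ short queues. This is clear if $B\setminus\mathcal O$ contains no short queue. Suppose that it contains one. Outside $\mathcal O$, the value $z_i$ is the queue length. So every long queue outside $\mathcal O$ precedes this short queue and belongs to $B$. Thus $B\cup\mathcal O$ contains all $\lfloor k/2\rfloor\ge j$ long queues. It has at most $j+|\mathcal O|$ elements, and the claim follows.

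By the claim, the total rate given to $B\cup\mathcal O$ is at most
\[
\delta+\frac{j+|\mathcal O|}{2n}+\frac{\sigma|\mathcal O|}{\lceil k/2\rceil}\le\lambda+\frac{7|\mathcal O|}{\omega},
\]
where we used $\omega\le k+1\le2n$, $\omega\le3\lceil k/2\rceil$ and $\sigma\le2$. The rest of the rate $\sigma$ goes to due work outside $B$. The tail equals $\sum_{i\notin B}z_i$ at the start of the interval and is at most this sum afterwards. Meanwhile $R$ decreases at rate one. If the interval has length $\Delta$, the change of $\Phi$ is therefore at most
\[
\omega\Bigl(1-\sigma+\lambda+\frac{7|\mathcal O|}\omega\Bigr)\Delta=\bigl(7|\mathcal O|-(\eps-\lambda)\omega\bigr)\Delta .
\]
Summing over the intervals and using $\int_0^t|\mathcal O(u)|\,du=X$ proves the lemma.
\end{proof}

\subsection{The Competitive Ratio}
We keep $t$ fixed and write $y_i=y_i(t)$. The due messages form a prefix of each queue, and R1 serves every nonempty queue. Hence
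\begin{equation}\label{eq:y}
y_i\le h(F,i,t)\qquad\text{and}\qquad y_i\le2n\,z_i(t).
\end{equation}

\begin{lemma}\label{lemma:sqrt}
For every $\eps\in[0,1]$, we have $\sum_iy_i\le27\sqrt n\,X$.
\end{lemma}
\begin{proof}
Let $L=\{i:y_i>H\}$ and $\ell=|L|$. We first bound the sum over $L$, assuming $\ell\ge1$. At time $t$, each queue in $L$ contains a message born before $t-H$. So $\tau_1=t-H$, and $k(u)\ge\ell$ throughout $[\tau_1,t]$. During this interval, the oldest unfinished message is born before $t-H$, so the queue chosen by R2 is processing due work.

Work that is not due is therefore processed only in queues of $\mathcal O(u)$ that are not chosen by R2. Each of them has rate at most $\frac1{2n}+\frac{2\sigma}\ell\le\frac5\ell$. The total amount $N$ of such work in $[\tau_1,t]$ is thus at most $5X/\ell$. By Eq.~\eqref{eq:start},
\[
\sum_iz_i(t)=\sum_iz_i(\tau_1)+a(\tau_1)-\bigl(\sigma(t-\tau_1)-N\bigr)\le N\le\frac{5X}\ell .
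\]
All messages born before $t-H$ are due, and R2 serves them at rate $\delta$ while any of them remains. So they all finish by time $t+5X/(\ell\delta)$. For $i\in L$, the message that attains $y_i$ is one of them. Hence
\[
\sum_{i\in L}y_i\le 5X/\delta=10\sqrt n\,X .
\]

For the other queues, apply Lemma~\ref{lemma:pot} with $K=\lfloor\sqrt n\rfloor$ and $\tau=\tau_1$. Here $\lambda\le1/\sqrt n$, $\omega\le2K+1$ and $t-\tau_1\le H\le X$, so
\[
\tail_K(z(t))\le\frac{7X}{2K+1}+\lambda H\le\frac{8X}{\sqrt n}.
\]
Let $B$ index $K$ largest entries of $z(t)$. The queues in $B\setminus L$ contribute at most $KH\le\sqrt n\,X$ to $\sum_iy_i$. By Eq.~\eqref{eq:y}, those outside $B$ contribute at most $2n\tail_K(z(t))\le16\sqrt n\,X$.
\end{proof}

\begin{lemma}\label{lemma:eps}
If $2/\sqrt n\le\eps\le1$, then $\sum_iy_i\le42X/\eps$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:pot} with $K=\lfloor\eps n/2\rfloor$ and $\tau=\tau_0$. Now $\lambda\le\eps/2$ and $2K+1\ge\eps n/2$, so
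\[
\tail_K(z(t))\le\frac{14X}{\eps n}\qquad\text{and}\qquad\int_{\tau_0}^t\omega(u)\,du\le\frac{14X}\eps .
\]
Let $B$ index $K$ largest entries of $z(t)$. By Eq.~\eqref{eq:y}, the queues outside $B$ contribute at most $28X/\eps$. If $h(F,i,t)\ge t-u>0$, then queue $i$ is nonempty throughout $[u,t]$. At most $\min\{K,m(u)\}\le\omega(u)$ queues of $B$ have this property, and none does if $u<\tau_0$. Integrating over $u$ gives
\[
\sum_{i\in B}y_i\le\sum_{i\in B}h(F,i,t)\le\int_{\tau_0}^t\omega(u)\,du\le\frac{14X}\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:upper}]
If $\eps<2/\sqrt n$, then $\sqrt n\le2c$. Otherwise $c=1/\eps$. So Lemmas~\ref{lemma:sqrt} and~\ref{lemma:eps} give
\[
\sum_iy_i(t)\le54c\sum_ih(S^*,i,t).
\]
This also holds when all queues of $F$ are empty at $t$, since the left side is then zero. Lemmas~\ref{lemma:geo} and~\ref{lemma:wait} yield $\Wait_T(F)\le(2+108c)\OPT_T\le110c\cdot\OPT_T$. By Lemma~\ref{lemma:emul}, the overall age of the emulation is at most $(220c+6)\OPT_T\le226c\cdot\OPT_T$.
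\end{proof}

\section{Lower Bounds for the Online Min-Age Problem}
Both lower bounds follow the same plan. We force the algorithm to spread a backlog of $x$ messages over many queues, while an offline schedule keeps its backlog in one queue. We then saturate the channel with messages from all $n$ senders. The scale $x$ tends to infinity while $n$ and $\eps$ remain fixed. The constants hidden in $O(x)$ and $o(x^2)$ may depend on the fixed parameters.

\subsection{Two Tools}
A silent sender has a growing age under every schedule. To remove this common cost, we \emph{pad} an input $I$ with an integer period $g$: at each positive multiple of $g$, every sender that has no message with that birthday generates a \emph{heartbeat} message. The messages of $I$ are called \emph{regular}. The following lemma is proved in the appendix.

\begin{lemma}\label{lemma:pad}
If $S$ is a schedule of speed one for $I$, then the padded input satisfies
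\[
\OPT_T\le\Wait_T(S)+nT(g+nT/g).
\]
\end{lemma}

All inputs below are padded with $g=\lceil\sqrt x\rceil$, and all horizons are $O(x)$. The last term is then $o(x^2)$.

The \emph{final stream} after an integer time $T$ consists of one regular message at each of the times $T+1,\ldots,2T$, generated by $s_1,\ldots,s_n$ in cyclic order. For a schedule $S$ of speed $1+\eps$, let $Q_i(t)$ be the number of regular messages of $s_i$ that are born but not received by time $t$.

\begin{lemma}\label{lemma:final}
Let $k,p$ be positive integers with $x=kp\ge16(n+2)$, and let $\eps T\le x/8$. Suppose that the input contains the final stream after $T$, and that
\begin{equation}\label{eq:spread}
\sum_i\min\{Q_i(T),p\}\ge x/2 .
\end{equation}
Then $\Age_{2T}(S)\ge\frac T{32}\min\{kT,nx\}$.
\end{lemma}
\begin{proof}
Fix $t\in[3T/2,2T]$. If at least $k/4$ senders still have an unreceived message born by $T$, the sum of the ages at time $t$ is at least $kT/8$.

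Otherwise, by Eq.~\eqref{eq:spread}, at least $x/2-kp/4=x/4$ messages born by $T$ are received during $(T,t]$. This interval contains at most $(1+\eps)(t-T)+1$ receptions and at least $t-T-1$ birthdays of the final stream. So at least $x/4-\eps T-2\ge x/8-2$ messages of the final stream are waiting at time $t$. If a sender has $q$ of them, its receiver has age at least $(q-1)n$. The sum of the ages is thus at least $n(x/8-2-n)\ge nx/16$. Integrating over $t$ proves the lemma.
\end{proof}

\subsection{Deterministic Algorithms}
The adversary always refills a shortest one of $k$ queues, so the algorithm cannot concentrate its backlog. An offline schedule knows which queue will be refilled most often and lets that queue grow.

\begin{thrm}\label{thrm:det}
For all $n\ge1$ and $\eps\in[0,1]$, every deterministic online algorithm with speed $1+\eps$ has competitive ratio at least $c/4096$, where $c=\min\{\sqrt n,1/\eps\}$.
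\end{thrm}
\begin{proof}
Every competitive ratio is at least one, so assume $c\ge128$. Let $k=\lfloor c/16\rfloor\ge8$. For a large integer $p$, put $x=kp$ and $T=p+kx$. Then $T\le2kx$ and $\eps T\le x/8$. The regular messages are as follows.
\begin{enumerate}
\item At each of the times $1,\ldots,p$, each of $s_1,\ldots,s_k$ generates a message.
\item At each of the times $p+1,\ldots,T$, one message is generated. Its sender is one of $s_1,\ldots,s_k$ with the fewest unreceived regular messages under the algorithm.
\item The final stream follows after $T$.
\end{enumerate}
The algorithm's receptions by time $t$ depend only on the messages born before $t$, so this defines a fixed input.

\emph{The online cost.} Let $G(t)=\sum_{i\le k}\min\{Q_i(t),p\}$. At most $2p$ messages are received by time $p$, so $G(p)\ge x-2p$. A reception lowers $G$ by at most one. A message of step 2 raises $G$ by one unless $G=x$. Let $t_0$ be the last integer in $[p,T]$ with $G(t_0)\ge x-2p$. Every message of step 2 born after $t_0$ raises $G$, and hence
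\[
G(T)\ge x-2p+(T-t_0)-\bigl((1+\eps)(T-t_0)+1\bigr)\ge x-\frac x4-\frac x8-1\ge\frac x2 .
\]
Since $kT\le2k^2x\le nx$, Lemma~\ref{lemma:final} shows that the algorithm's cost up to time $2T$ is at least $kT^2/32$.

\emph{The offline cost.} Some sender $s_{i^*}$ generates at least $x$ of the $kx$ messages of step 2. Consider the schedule $S$ of speed one for the regular messages that ignores $s_{i^*}$ and always sends an oldest available message of the other senders. For an integer $t$, let $V(t)$ be the number of their messages that are born by $t$ and not received by $t+1$. We have $V(t)<x$ for $t\le p$. For $p\le t<2T$,
\[
V(t+1)=\begin{cases}\max\{V(t)-1,0\}&\text{if $s_{i^*}$ generates the regular message at time $t+1$},\\ V(t)&\text{otherwise.}\end{cases}
\]
Thus $V$ stays below $x$, and it is zero from time $T$ on. Before time $T+1$, fewer than $k$ senders other than $s_{i^*}$ have regular messages, and their waiting times are at most $x$. Afterwards, the waiting times of all senders other than $s_{i^*}$ sum to at most one. Sender $s_{i^*}$ contributes at most $(2T)^2/2$. Hence
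\[
\Wait_{2T}(S)\le2T^2+kx(T+1)+T\le3T^2+2T .
\]
By Lemma~\ref{lemma:pad}, $\OPT_{2T}\le4T^2$ for large $p$. The competitive ratio is therefore at least $k/128\ge c/4096$.
\end{proof}

\subsection{Randomized Algorithms}
An oblivious adversary cannot see which queue is shortest. It uses the algorithm's own guarantee instead. To remain competitive at intermediate horizons, the algorithm must keep moving its backlog to recent senders, and these senders generate smaller and smaller bursts.

\begin{thrm}\label{thrm:rand}
For all $n\ge1$ and $\eps\in[0,1]$, every randomized online algorithm with speed $1+\eps$ has competitive ratio $\Omega(c/\log^2(2c))$, where $c=\min\{\sqrt n,1/\eps\}$.
\end{thrm}
\begin{proof}
Suppose that the algorithm is $\rho$-competitive, and put
\[
J=\lceil\log_2(200\rho)\rceil,\qquad d=\lceil1024\rho J\rceil .
\]
We show that at least one of the following holds:
\begin{equation}\label{eq:three}
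2^{J+1}d>n,\qquad 8\eps Jd>1,\qquad 192\rho Jd\ge n .
\end{equation}
The first and third inequalities each give $\rho\log(2\rho)=\Omega(\sqrt n)$. The second gives $\rho\log^2(2\rho)=\Omega(1/\eps)$. In every case $\rho\log^2(2\rho)=\Omega(c)$, which implies the theorem. So assume that the first two inequalities fail.

\emph{The input.} Let $x$ be a large multiple of $2^J$, and put $D=dx$, $T=JD$ and $p_j=x/2^j$. Then $\eps T\le x/8$. For $1\le j\le J$, stage $j$ consists of the times $(j-1)D+1,\ldots,jD$. It uses a new group of $2^jd$ senders. They take turns, each generating regular messages at $p_j$ consecutive times. One further sender, $s_1$, generates regular messages at times $1,\ldots,x$, and we count it as a member of group $1$. This uses fewer than $2^{J+1}d\le n$ senders. The final stream follows after $T$.

\emph{Intermediate horizons.} The schedule of speed one that always sends an oldest regular message delivers each of them within $x+1\le2x$ time units. During $((l-1)D,lD]$, a sender with a waiting message is therefore either $s_1$ or has had a turn that meets the last $x+1$ integer times. All turns so far have length at least $p_l$, so there are at most $2^l+4\le2^{l+2}$ such senders. By Lemma~\ref{lemma:pad}, for large $x$ and all $j\le J$,
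\[
\OPT_{jD}\le\sum_{l=1}^j2^{l+2}\cdot2x\cdot D+o(x^2)\le2^{j+4}Dx .
\]

For $j<J$, let $N_j$ be the number of senders $s_i$ in group $j$ with $Q_i(T)>0$ under the algorithm. Each of them contributes at least $D^2/2$ to the age accumulated during $[jD,(j+1)D]$. Competitiveness at the horizon $(j+1)D$ gives
\[
\mathbf E[N_j]\le\frac{2\rho\cdot2^{j+5}Dx}{D^2}=\frac{64\rho\,2^j}d .
\]
A member of group $j$ generates at most $2p_j$ regular messages by time $T$. So the expected number of regular messages waiting at time $T$ in groups $1,\ldots,J-1$ is at most $128\rho Jx/d\le x/8$. By Markov's inequality, this number is at most $x/4$ with probability at least $1/2$.

\emph{The last horizon.} By time $T$, exactly $T+x$ regular messages are born, and at most $T+x/8$ are received. With probability at least $1/2$, at least $x/2$ of them are thus waiting in group $J$. Each member of this group has at most $p_J$ of them, so Eq.~\eqref{eq:spread} holds with $k=2^J$ and $p=p_J$. By Lemma~\ref{lemma:final}, the algorithm's expected cost up to time $2T$ is at least $\frac T{64}\min\{2^JT,nx\}$.

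An offline schedule can ignore $s_1$ and send every other regular message at its birthday. By Lemma~\ref{lemma:pad}, $\OPT_{2T}\le2T^2+o(x^2)\le3T^2$. Hence
\[
\rho\ge\frac1{192}\min\Bigl\{2^J,\frac n{Jd}\Bigr\}.
\]
Since $2^J\ge200\rho$, the third inequality in Eq.~\eqref{eq:three} follows.
\end{proof}

\section{Concluding Remarks}
Theorems~\ref{thrm:upper} and~\ref{thrm:det} determine the deterministic competitive ratio of the Online Min-Age problem within an absolute constant, for every number of senders and every speed between one and two. We have not optimized the constants. Extra speed starts to improve the order of the ratio when it exceeds about $1/\sqrt n$. Proposition~\ref{prop:batch} shows that no improvement in the scheduling of a single batch can achieve these guarantees.

Three questions remain. The first is the exact order of the randomized ratio, which lies between $\Omega(c/\log^2(2c))$ and $O(c)$. The second is whether the upper bound holds when the age of a receiver is set to zero while its queue is empty. Our proof does not cover this convention, because Lemmas~\ref{lemma:wait} and~\ref{lemma:emul} use the age accumulated at such times. The third is the competitive ratio under the general interference constraints of~\cite{He}, where non-idling schedules no longer have the same total backlog.

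\appendix
\subsection{Proof of Proposition~\ref{prop:batch}}
We may assume $n\ge4$. Let each of $s_1,\ldots,s_4$ generate a regular message at each of the times $1,\ldots,x$, and pad the input with period $\lceil\sqrt x\rceil$. At time $x$, at least $2x$ regular messages have not been received. They belong to the current batch or to the next one, so one of these two batches has at least $x$ messages. Let $t_0$ be the time at which that batch is formed. The current batch has at most $4x+o(x)$ messages, so $t_0\le5x+o(x)$.

Sending $x$ messages takes time at least $x/2$. No message born after $t_0$ is therefore received by time $t_0+x/2$, and every receiver has age at least $t-t_0$ for $t\in[t_0,t_0+x/2]$. For large $x$, the algorithm's cost up to time $6x$ is thus at least $nx^2/8$.

Now apply Lemma~\ref{lemma:pad} to the schedule that sends no regular message. It gives
\[
\OPT_{6x}\le4\cdot\frac{(6x)^2}2+o(x^2)\le73x^2 .
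\]
Hence the competitive ratio is at least $n/584$.

\subsection{Proof of Lemma~\ref{lemma:pad}}
Messages born after $T$ do not affect the claim, so we ignore them. At most $\beta=nT/g$ heartbeats remain. For a heartbeat $M$ of $s_i$, let $\theta(M)$ be the first integer time at or after $b(M)$ by which $S$ has delivered all older regular messages of $s_i$. If there is no such time, we do not send $M$. In that case $S$ sends no later message of $s_i$ either.

View $S$ as a list of slots, including the idle ones. For each remaining heartbeat $M$, insert a new slot carrying $M$ immediately before the original slot that starts at $\theta(M)$. Order heartbeats with the same value of $\theta$ by birthday. No message is sent before its birthday. Delivery is in order, because $\theta$ is nondecreasing along the heartbeats of one sender, and a regular message of $s_i$ that is younger than $M$ starts in $S$ no earlier than $\theta(M)$. Each regular message is postponed by at most $\beta$, and each inserted heartbeat $M$ is received by time $\theta(M)+\beta$.

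Let $t\in[\beta,T]$ and $h=h(S,i,t-\beta)$. Schedule $S$ delivers all regular messages of $s_i$ born before $t-\beta-h$ by time $t-\beta$. So the new schedule delivers all messages of $s_i$ born before $t-\beta-h$, including the heartbeats, by time $t$. Every multiple of $g$ in $[0,T]$ is a birthday of $s_i$, counting that of $M_i^0$. The age of $r_i$ at time $t$ is therefore at most $h+\beta+g$. For $t<\beta$, it is at most $\beta$. Integrating and summing over $i$ gives $\OPT_T\le\Wait_T(S)+nT(g+\beta)$.

\end{document}
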